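\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks[2]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\z}{\zeta}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\left({#1}\mid{#2}\right)}
\newcommand{\norm}[1]{\left\Vert{#1}\right\Vert}
\newcommand{\abs}[1]{\left|{#1}\right|}

\title{Uniform Stability of Port-Hamiltonian Systems with Monotone Boundary Feedback beyond Sector Conditions}
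\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear port-Hamiltonian systems of arbitrary order on an interval, with Lipschitz continuous density, are studied under maximal monotone static or dynamic boundary feedback. If the damped boundary values satisfy explicit detectability conditions and the controller state is damped, we obtain decay rates which are uniform on bounded sets of the energy space. The dissipation has to grow quadratically only in the traces of order zero, and the coefficients need not be small. For static feedback, quadratic dissipation in the trace of order zero and strict dissipation in the derivatives at one end give uniform decay on bounded sets, whatever the feedback does at the other end. Examples of second order show that the remaining growth condition cannot be omitted and that dissipation at one end need not give exponential stability. For non-uniform Euler-Bernoulli cantilevers the rates are shown to be sharp.
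\end{abstract}

\section{Introduction}

The subject of this article is the decay of energy for the port-Hamiltonian system
\begin{equation}\label{eq:phs}
 \frac{\partial x}{\partial t}(t,\z)=\sum_{m=0}^N P_m\frac{\partial^m(\H x)}{\partial\z^m}(t,\z),\qquad t\ge0,\ \z\in(0,1),
\end{equation}
when a boundary input $u$ is obtained from the boundary output through a nonlinear monotone feedback. Augner \cite{Aug} showed that such a closed loop is governed by a nonlinear contraction semigroup $(S(t))_{t\geq0}$. For $N=1$, Lipschitz continuous $\H$ and static feedback he proved exponential stability if the rate $\D$ at which energy is dissipated satisfies
\begin{equation}\label{eq:zero}
 \D\ge\kappa\abs{(\H x)(1)}^2
\end{equation}
for some $\kappa>0$, see \cite[Theorem 5.1]{Aug}. He also treated dynamic controllers and the order $N=2$, building on the linear theory in \cite{AJ} and the multipliers of \cite{CDKP}. His theorem for $N=2$ \cite[Theorem 8.2]{Aug} has two restrictions. The coefficients $\H'$, $P_0$ and $P_1$ must be small. Moreover, quadratic estimates are required, at all amplitudes, for the input and for the boundary values of $\H x$ and $(\H x)'$. This is a sector condition, and it rules out saturating as well as superlinear dampers.

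Later work has gone in two directions. For finite-dimensional nonlinear controllers with linear feedthrough, uniform input-to-state stability was proved by Schmid and Zwart \cite{SZ} for $N=1$ and by Elghazi, Jacob and Prieur \cite{EJP} for $N=2$. The latter paper keeps a smallness condition and sector bounds. Without sector bounds, Hastir and Paunonen \cite{HP} obtain asymptotic stability of impedance passive systems, and Marx \cite{Marx} obtains decay estimates under saturation for initial values with additional regularity. As Marx points out, the obstacle is that observability is a statement about $L_2$-norms in time, whereas the dissipation only controls $L_1$-norms. For the wave equation uniform decay is indeed lost under saturation \cite{VM,CMM}. Nonlinear feedback for the uniform beam was studied by Conrad and Pierre \cite{CP}; the limitations of the available methods for non-uniform beams are described in \cite{AugBeam}.

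We show that for every order $N$ the inequality (\ref{eq:zero}) is the only growth condition that has to be imposed. Let $\H$ be Lipschitz continuous, let the feedback be static and maximal monotone with equilibrium $0$, and assume (\ref{eq:zero}). Write $\tau_1x$ for the vector of the derivatives of $\H x$ of order $0,\dots,N-1$ at $\z=1$. Two consequences of our results are the following.
\begin{itemize}
\item If $\D\ge\kappa(\abs{\tau_1x}^2+\abs u^2)$ whenever the right-hand side is small, then
\[
 \norm{S(t)x}\le 2e^{2\norm x-\alpha t}\norm x
\]
for some $\alpha>0$ and all states of finite energy (Corollary \ref{cor:exp}).
\item If merely $\D\ge\psi(\abs{\tau_1x})$ for a function $\psi$ which is positive on $(0,\infty)$, then $S(t)x\to0$ uniformly on bounded sets (Theorem \ref{thm:oneend}).
\end{itemize}
The main result, Theorem \ref{thm:main}, bounds the time needed to halve the norm at every amplitude. It also admits dynamic controllers, dampers which degenerate at the origin, and configurations in which only some of the traces at an end are damped. Unlike \cite{SZ,EJP}, we do not consider disturbances or non-monotone controllers.

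Section \ref{sec:background} fixes the setting. In Section \ref{sec:obs} we prove an observability inequality in which the traces of derivatives enter only through their $L_1$-norms. Section \ref{sec:main} contains the main theorem and an example showing that the condition on the traces of order zero cannot be dropped. In Section \ref{sec:oneend} we find that monotonicity by itself provides $L_1$-bounds for boundary values, which leads to the second statement above. There we also show that for $N=2$ even $\D\ge\kappa\abs{\tau_1x}^2$ does not imply exponential stability. Section \ref{sec:beam} gives matching upper and lower bounds for the Euler-Bernoulli beam.

\section{Background on Port-Hamiltonian Systems and Monotone Feedback}\label{sec:background}

We use real scalars and regard a complex system as a real one of twice the size. In arguments involving frequencies all spaces are complexified, with inner products linear in the first variable. The letter $C$ denotes constants which may change from line to line.

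Let $N,d\ge1$ and $P_m\in\R^{d\times d}$ with $P_m^*=(-1)^{m+1}P_m$ for $m\ge1$, $P_0+P_0^*\le0$ and $P_N$ invertible. Throughout, $\H:[0,1]\to\R^{d\times d}$ is Lipschitz continuous with symmetric positive definite values. On $X=L_2(0,1)^d$ with the inner product $\ip{x}{\tilde x}=\ip{x}{\H\tilde x}_{L_2}$ we consider the closed operator
\[
 \fA x=\sum_{m=0}^NP_mv^{(m)},\qquad v:=\H x,\qquad D(\fA)=\{x\in X:v\in H^N(0,1)^d\}.
\]
The boundary values are sorted by their order,
\[
 \tau x=z=(z_0,\dots,z_{N-1})\in\R^{2Nd},\qquad z_j=\big(v^{(j)}(0),v^{(j)}(1)\big),
\]
and $\tau_\iota x=(v(\iota),\dots,v^{(N-1)}(\iota))$ collects those at the end $\iota\in\{0,1\}$. We put $D_\lambda z=(\lambda^jz_j)_j$. Interpolation of derivatives gives $\norm{v^{(N)}}_{L_2}\le C(\norm x+\norm{\fA x})$. Hence Sobolev's inequality on intervals of length $1/\lambda$ yields
\begin{equation}\label{eq:trace}
 \abs{z_j}\le C\lambda^{j+1/2}\big(\norm x+\lambda^{-N}\norm{\fA x}\big),\qquad\lambda\ge1,\ 0\le j<N.
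\end{equation}
Integration by parts gives
\begin{equation}\label{eq:green}
 \ip{\fA x}{\tilde x}+\ip{x}{\fA\tilde x}=b(\tau x,\tau\tilde x)+\ip{(P_0+P_0^*)v}{\tilde v}_{L_2}
\end{equation}
with the symmetric form
\[
 b(\tau x,\tau\tilde x)=\sum_{m=1}^N\sum_{j=0}^{m-1}(-1)^j\Big[\big(P_mv^{(m-1-j)}\mid\tilde v^{(j)}\big)\Big]_0^1 .
\]
We write $b^\sharp$ for the term with $m=N$.

The input $\fB x\in\R^{Nd}$ and the output $\fC x\in\R^{Nd}$ are obtained from $\tau x$ by a linear bijection of $\R^{2Nd}$. The system is assumed to be impedance passive, that is, $\ip{\fA x}{x}\le\ip{\fB x}{\fC x}$ on $D(\fA)$. Prescribed boundary values are attained by states of arbitrarily small norm, so (\ref{eq:green}) implies
\begin{equation}\label{eq:passive}
 b(\tau x,\tau x)\le2\ip{\fB x}{\fC x},\qquad x\in D(\fA).
\end{equation}

A \emph{controller} is a possibly multi-valued m-dissipative map $M_c$ on $X_c\times\R^{Nd}$ with $0\in M_c(0)$, where $X_c$ is a Hilbert space. The closed loop has the state $\xi=(x,x_c)\in D(\fA)\times X_c$ and is described by
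\[
 \A(\xi)=\{(\fA x,f_c):(f_c,\fB x)\in M_c(x_c,\fC x)\}.
\]
\emph{Static feedback} is the case $X_c=\{0\}$. It amounts to the boundary condition $\fB x\in-\phi(\fC x)$ with a maximal monotone $\phi$ such that $0\in\phi(0)$. In this case we write $A$ and $S(t)$ for $\A$ and its semigroup. We rely on the following result, see \cite[Theorems 4.3 and 6.2]{Aug} and \cite[Proposition IV.3.1]{Show}.

\begin{theorem}\label{thm:gen}
The map $\A$ is m-dissipative on $X\times X_c$ and generates a strongly continuous semigroup $(\cS(t))_{t\ge0}$ of contractions on $\overline{D(\A)}$. For $\xi_0\in D(\A)$ the function $\xi=\cS(\cdot)\xi_0$ is Lipschitz continuous and $\dot\xi(t)\in\A(\xi(t))$ for a.e.\ $t$. For static feedback, $\overline{D(A)}=X$.
\end{theorem}

We call these functions $\xi$ strong solutions. The \emph{dissipation} at a point $(\xi,\eta)$ of the graph of $\A$ is $\D=-\ip\eta\xi\ge0$. Along a strong solution we take $\eta=\dot\xi(t)$. Then $\norm{\xi(t)}$ is non-increasing and
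\begin{equation}\label{eq:energy}
 \int_0^\infty\D\,dt\le\tfrac12\norm{\xi(0)}^2 .
\end{equation}
Decay will be measured by the \emph{halving time}
\[
 \Theta(R)=\inf\big\{T\ge0:\norm{\cS(T)\xi}\le R/2\text{ for all }\xi\in\overline{D(\A)}\text{ with }\norm\xi\le R\big\}.
\]
The infimum is attained if it is finite. It suffices to test with $\xi\in D(\A)$, because the approximations $(I-\lambda\A)^{-1}\xi\to\xi$ $(\lambda\searrow0)$ have norm at most $\norm\xi$.

\section{An Observability Theorem with Integrable Traces}\label{sec:obs}

This section concerns the linear equation (\ref{eq:phs}) without boundary conditions. We first specify which boundary values have to be observed.

\begin{definition}
A \emph{boundary form} is a real linear map $Q=(Q_0,\dots,Q_{N-1})$ on $\R^{2Nd}$ whose components have the form $Q_jz=\sum_{i\le j}Q_{ji}z_i\in\R^{m_j}$, where $m_j\ge0$. Its principal part is $Q^\sharp z=(Q_{jj}z_j)_j$.
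\end{definition}

For $\sigma=\pm1$ consider pairs $(v^0,v^1)$ of solutions of the constant coefficient equations
\begin{equation}\label{eq:frozen}
 P_N(v^\iota)^{(N)}=i\sigma\H(\iota)^{-1}v^\iota\quad\text{on }\R,\qquad\iota=0,1.
\end{equation}
We identify such a pair with the vector $z\in\C^{2Nd}$ given by $z_j=((v^0)^{(j)}(0),(v^1)^{(j)}(0))$. The space $\mathcal W_\sigma$ of \emph{waves} consists of the pairs which are bounded on $\R$. The space $\mathcal L_\sigma$ of \emph{boundary layers} consists of the pairs for which $v^0$ decays exponentially at $+\infty$ and $v^1$ at $-\infty$. For boundary forms $Q$ and $\Lambda$ we introduce three conditions.
\begin{itemize}
\item[(W)] There is $\iota\in\{0,1\}$ such that, for both signs $\sigma$, if $z^w\in\mathcal W_\sigma$, $z^l\in\mathcal L_\sigma$ and $Q^\sharp(z^w+z^l)=0$, then the part of $z^w$ belonging to the end $\iota$ vanishes.
\item[(E)] If $\beta\in\R$, $\fA x=i\beta x$ and $Q\tau x=0$, then $x=0$.
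\item[(L)] $\Lambda^\sharp$ is injective on $\mathcal L_\sigma$ for both signs $\sigma$.
\end{itemize}

\begin{example}\label{ex:end}
The form $Q\tau x=\tau_\iota x$, for which $Q_0\tau x=(\H x)(\iota)$, satisfies (E) by uniqueness for ordinary differential equations. It satisfies (W) because a bounded solution of (\ref{eq:frozen}) is a trigonometric sum and cannot decay unless it is zero. If $N=1$, then $P_1^{-1}\H(\iota)^{-1}$ has real spectrum. Thus $\mathcal L_\sigma=\{0\}$ and $\Lambda=0$ satisfies (L).
\end{example}

\begin{theorem}\label{thm:obs}
Let $Q$ satisfy {\rm(W)} and {\rm(E)} and let $\Lambda$ satisfy {\rm(L)}. For every $\varepsilon>0$ there is $C_\varepsilon$ such that for all $T\ge1$ and all solutions $x\in W^1_\infty(0,T;X)\cap L_\infty(0,T;D(\fA))$ of $\dot x=\fA x$ with $\norm{x(t)}\le R$ on $[0,T]$,
\begin{align*}
 \int_0^T\sin^2\Big(\frac{\pi t}T\Big)\norm x^2dt
 &\le C_\varepsilon\Big(R^2+\int_0^T\abs{Q_0\tau x}^2dt+R\int_0^T\abs{Q\tau x}\,dt\Big)\\
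 &\quad+\varepsilon R\int_0^T\abs{\Lambda\tau x}\,dt .
\end{align*}
\end{theorem}

\begin{remark}
Normalised boundary forms and the splitting into oscillating and exponential solutions belong to Birkhoff's theory, see \cite{Nai}. The passage from a resolvent estimate to observability through a cut-off in time is that of Burq and Zworski \cite{BZ} and Miller \cite{Mil}. Our point is that the weights in the resolvent estimate leave enough room to replace $L_2$ by $L_1$. A hint of this can be seen in the multiplier identity of \cite[Lemma 9.1]{Aug}, where a derivative trace occurs linearly before Young's inequality is applied.
\end{remark}

Before the proof we show that every dissipative boundary condition gives rise to a form with property (L).

\begin{lemma}\label{lem:L}
Let $Z\subseteq\R^{2Nd}$ be a subspace with $b(z,z)\le0$ for $z\in Z$. Then there is a boundary form $\Lambda$ with $\ker\Lambda=Z$ which satisfies {\rm(L)}.
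\end{lemma}
\begin{proof}
Let $F_j$ be the space of linear functionals which vanish on $Z$ and depend only on $z_0,\dots,z_j$, and let $F_{-1}=\{0\}$. As rows of $\Lambda_j$ take a basis of a complement of $F_{j-1}$ in $F_j$. Then $\ker\Lambda=Z$ and $\Lambda^\sharp$ is surjective. The maps $z\mapsto(\lambda^{-j}\Lambda_jD_\lambda z)_j$ converge to $\Lambda^\sharp$ as $\lambda\to\infty$. By surjectivity, each $z\in\ker\Lambda^\sharp$ is therefore a limit of vectors $z^\lambda$ with $D_\lambda z^\lambda\in Z$. Consequently
\[
 b^\sharp(z,z)=\lim_{\lambda\to\infty}\lambda^{1-N}b(D_\lambda z^\lambda,D_\lambda z^\lambda)\le0 .
\]
So the Hermitian extension of $b^\sharp$ is semi-definite on the complex kernel of $\Lambda^\sharp$. This kernel is invariant under every $D_\lambda$.

Now let $z\in\mathcal L_\sigma\cap\ker\Lambda^\sharp$ correspond to $(v^0,v^1)$. Integration by parts on $I_0=(0,\infty)$ and $I_1=(-\infty,0)$ gives, for $\lambda>0$,
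\[
 b^\sharp(z,D_\lambda z)=i\sigma(1-\lambda^N)\sum_{\iota=0,1}\int_{I_\iota}\ip{\H(\iota)^{-1}v^\iota(s)}{v^\iota(\lambda s)}ds .
\]
In particular $b^\sharp(z,z)=0$. The Cauchy-Schwarz inequality for semi-definite forms then shows that the left-hand side vanishes for all $\lambda$. Dividing by $1-\lambda^N$ and letting $\lambda\to1$, we obtain $v^0=v^1=0$.
\end{proof}

For $\beta\in\R$ put $k=k(\beta)=\max\{1,\abs\beta^{1/N}\}$ and $\abs{Qz}_k^2=\sum_jk^{-2j}\abs{Q_jz}^2$.

\begin{lemma}\label{lem:res}
Under the assumptions of Theorem \ref{thm:obs}, for each $\varepsilon>0$ there is $C_\varepsilon$ such that for all $\beta\in\R$ and $x\in D(\fA)$,
\[
 \norm x^2\le C_\varepsilon\big(\norm{(i\beta-\fA)x}^2+\abs{Q\tau x}_k^2\big)+\varepsilon k^{-3/4}\abs{\Lambda\tau x}_k^2 .
\]
\end{lemma}
\begin{proof}
Put $f=(i\beta-\fA)x$ and $z=\tau x$. In the first three steps $\beta=\sigma k^N$, and all constants are independent of $x$ and $k\geq1$.

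\emph{First step: reduction to a normal system.} The matrix
\[
 G=\sigma\H^{-1/2}(i^{N-1}P_N)^{-1}\H^{-1/2}
\]
is Hermitian, and its spectrum stays in a compact subset of $\R\setminus\{0\}$. By the holomorphic functional calculus, the commuting matrices $B=\abs G^{1/N}$ and $U=\operatorname{sign}G$ are Lipschitz continuous in $\z$. Define $w=(w_0,\dots,w_{N-1})$ by
\[
 w_j=(ik)^{-j}B^{-j}\H^{-1/2}v^{(j)} .
\]
Then $\norm x=\norm{w_0}_{L_2}$ and $w_j'=ikBw_{j+1}+O(\abs w)$ for $j<N-1$. From $P_Nv^{(N)}=i\beta\H^{-1}v-f-\sum_{m<N}P_mv^{(m)}$ and $G=B^NU$ we obtain $w_{N-1}'=ikBUw_0+O(\abs w+\abs f)$. Thus
\begin{equation}\label{eq:system}
 w'=ikBVw+O(\abs w+\abs f),\qquad Vw:=(w_1,\dots,w_{N-1},Uw_0),
\end{equation}
where $B$ acts on each component. The matrix $V$ is unitary, commutes with $B$ and satisfies $V^{2N}=I$. Its spectral projections are fixed polynomials in $V$ and hence Lipschitz continuous in $\z$.

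Split $w=w^\circ+w^++w^-$ according to whether the eigenvalue $\mu$ of $V$ has $\operatorname{Re}(i\mu)$ zero, positive or negative. Each part satisfies (\ref{eq:system}), with an error of the same size $O(\abs w+\abs f)$. Moreover, for some $a>0$,
\[
 \operatorname{Re}\ip{iBVw^\circ}{w^\circ}=0,\qquad\pm\operatorname{Re}\ip{iBVw^\pm}{w^\pm}\ge a\abs{w^\pm}^2 .
\]

\emph{Second step: estimates for the three parts.} Let $F=\norm w_{L_2}+\norm f$. From $\norm w_{L_\infty}^2\le\norm w_{L_2}^2+2\norm w_{L_2}\norm{w'}_{L_2}$ and (\ref{eq:system}) we get
\begin{equation}\label{eq:sup}
 \norm w_{L_\infty}\le Ck^{1/2}F .
\end{equation}
The differential inequality for $\abs{w^-}$ gives
\[
 \abs{w^-(\z)}\le e^{-ak\z}\abs{w^-(0)}+C\int_0^\z e^{-ak(\z-s)}(\abs w+\abs f)(s)\,ds ,
\]
and $w^+$ obeys the corresponding estimate starting from $\z=1$. Together with (\ref{eq:sup}) this implies
\begin{gather}
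 \norm{w^-}_{L_2}+\norm{w^+}_{L_2}\le Ck^{-1/2}\big(\abs{w^-(0)}+\abs{w^+(1)}\big)+Ck^{-1}F,\label{eq:layer}\\
 \abs{w^-(1)}+\abs{w^+(0)}+\norm{w^-}_{L_1}+\norm{w^+}_{L_1}\le Ck^{-1/2}F.\label{eq:small}
\end{gather}
The derivative of $\abs{w^\circ}$ is bounded in modulus by $C(\abs{w^\circ}+\abs{w^+}+\abs{w^-}+\abs f)$. By Gronwall's lemma and (\ref{eq:small}),
\begin{equation}\label{eq:wave}
 \norm{w^\circ}_{L_\infty}\le C\big(\abs{w^\circ(\iota)}+\norm f+k^{-1/2}F\big),\qquad\iota=0,1.
\end{equation}

\emph{Third step: boundary values.} The vector $D_k^{-1}z$ is the image of $(w(0),w(1))$ under an isomorphism which does not depend on $k$. The same change of variables turns (\ref{eq:frozen}) into $w'=iB(\iota)V(\iota)w$. Therefore $(w^\circ(0),w^\circ(1))$ is mapped to some $z^w\in\mathcal W_\sigma$, and $(w^-(0),w^+(1))$ to some $z^l\in\mathcal L_\sigma$. By (\ref{eq:small}),
\[
 D_k^{-1}z=z^w+z^l+O(k^{-1/2}F).
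\]
The lower order terms of $k^{-j}Q_jz$ are $O(k^{-1}\abs{D_k^{-1}z})$, which is $O(k^{-1/2}F)$ by (\ref{eq:sup}). Hence
\[
 \abs{Q^\sharp(z^w+z^l)}\le\abs{Qz}_k+Ck^{-1/2}F,
\]
and likewise for $\Lambda$. In finite dimensions, (W) means that $\abs{w^\circ(\iota)}\le C\abs{Q^\sharp(z^w+z^l)}$, and (L) means that $\abs{z^l}\le C\abs{\Lambda^\sharp z^l}$. With (\ref{eq:wave}) we conclude that
\begin{align*}
 \norm{w^\circ}_{L_\infty}&\le C\big(\abs{Qz}_k+\norm f+k^{-1/2}F\big),\\
 \abs{w^-(0)}+\abs{w^+(1)}&\le C\big(\abs{\Lambda z}_k+\norm{w^\circ}_{L_\infty}+k^{-1/2}F\big).
\end{align*}
Inserting this in (\ref{eq:layer}) gives
\[
 \norm w_{L_2}\le C\big(\norm f+\abs{Qz}_k+k^{-1/2}\abs{\Lambda z}_k+k^{-1/2}\norm w_{L_2}\big).
\]
For large $k$ the last term is absorbed. After squaring, the coefficient $Ck^{-1}$ of $\abs{\Lambda z}_k^2$ is at most $\varepsilon k^{-3/4}$ once $k$ exceeds some $k_\varepsilon$.

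\emph{Fourth step: bounded frequencies.} For $k\le k_\varepsilon$ the estimate holds even without its last term. Otherwise there are $\beta_n\to\beta$ and unit vectors $x_n$ with $(i\beta_n-\fA)x_n\to0$ and $Q\tau x_n\to0$. The sequence $(\H x_n)$ is bounded in $H^N$, so a subsequence converges in $C^{N-1}$. Since $\fA$ is closed, the limit of the corresponding $x_n$ contradicts (E).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:obs}]
Let $\chi(t)=\sin(\pi t/T)$ on $[0,T]$ and extend $x_\chi=\chi x$ by zero to $\R$. Then $\dot x_\chi-\fA x_\chi=\dot\chi x$ and $\int\norm{\dot\chi x}^2dt\le CR^2$. We apply Lemma \ref{lem:res} to the unitary Fourier transform $\hat x_\chi(\beta)$ and integrate:
\begin{equation}\label{eq:planch}
 \int\norm{x_\chi}^2dt\le C_\varepsilon\Big(R^2+\int\abs{Q\tau\hat x_\chi}_k^2d\beta\Big)+\varepsilon\int k^{-3/4}\abs{\Lambda\tau\hat x_\chi}_k^2d\beta .
\end{equation}
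Let $h$ be one of the functions $Q_j\tau x_\chi$ and $\Lambda_j\tau x_\chi$. We claim that
\begin{equation}\label{eq:interp}
 \int k^{-s}\abs{\hat h}^2d\beta\le C_sR\norm h_{L_1}\qquad\text{if }s>j+\tfrac12 ,
\end{equation}
with $C_s$ independent of $T$.

For $n\ge0$ let $g_n$ be the Gaussian kernel with Fourier multiplier $\exp(-\beta^2/4^{nN})$. Thus $\norm{g_n}_{L_1}=1$ and $\norm{\dot g_n}_{L_1}=C2^{nN}$. We have $\norm{(g_n*x_\chi)(t)}\le R$, and
\[
 \fA(g_n*x_\chi)=\dot g_n*x_\chi-g_n*(\dot\chi x)
\]
has norm at most $C2^{nN}R$ at every time. As $h$ involves only traces of order at most $j$, (\ref{eq:trace}) with $\lambda=2^n$ gives $\norm{g_n*h}_{L_\infty}\le C2^{n(j+1/2)}R$. By Plancherel's theorem,
\[
 \int\exp(-\beta^2/4^{nN})\abs{\hat h}^2d\beta=\int\ip{g_n*h}{h}dt\le C2^{n(j+1/2)}R\norm h_{L_1}.
\]
Considering the least $n$ with $2^n\ge k$, we see that
\[
 k^{-s}\le C_s\sum_{n\ge0}2^{-ns}\exp(-\beta^2/4^{nN}).
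\]
Summation over $n$ proves (\ref{eq:interp}).

In (\ref{eq:planch}) the component $Q_j$ carries the exponent $s=2j$, which exceeds $j+\frac12$ for $j\ge1$. The component $\Lambda_j$ carries $s=2j+\frac34$, which does so for all $j\ge0$. The term with $Q_0$ equals $\int\abs{Q_0\tau x_\chi}^2dt$. The theorem follows after renaming $\varepsilon$.
\end{proof}

\section{Stabilisation by Static and Dynamic Feedback}\label{sec:main}

Given boundary forms $Q$ and $\Lambda$, we define a seminorm on $D(\fA)\times X_c$ by
\[
 \nu(\xi)^2=\abs{Q\tau x}^2+\abs{\Lambda\tau x}^2+\norm{x_c}^2 .
\]

\begin{definition}\label{def:gamma}
For $r>0$ let $\gamma(r)$ be the largest $\gamma\in[0,1]$ such that on the graph of $\A$
\begin{itemize}
\item[(a)] $\D\ge\gamma r^2$ whenever $\nu(\xi)=r$,
\item[(b)] $\D\ge\gamma\abs{Q_0\tau x}^2$ whenever $\abs{Q_0\tau x}\ge r$.
\end{itemize}
\end{definition}

Condition (a) refers to the single amplitude $r$. Only (b) asks for growth, and it concerns traces of order zero alone. Our main result reads as follows.

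\begin{theorem}\label{thm:main}
Let $N\ge1$, let $Q$ satisfy {\rm(W)} and {\rm(E)}, and let $\Lambda$ satisfy {\rm(L)}. There are $c,C>0$, depending only on $\fA$, $Q$ and $\Lambda$, such that for every controller as in Section \ref{sec:background} and every $R>0$ with $\gamma(cR)>0$,
\[
 \Theta(R)\le\frac C{\gamma(cR)} .
\]
\end{theorem}

\begin{remark}
The derivation of nonlinear decay rates from an observability inequality, with small and large boundary values treated separately, goes back to Lasiecka and Tataru \cite{LT}, whose feedback grows linearly at infinity. Here linear growth of $\D$ in $\nu$ is enough, and the next lemma shows that such growth is a consequence of (a) and monotonicity.
\end{remark}

\begin{lemma}\label{lem:ray}
There is $K$, depending only on $\fA$, $Q$ and $\Lambda$, such that if $\gamma(r)>0$, then on the graph of $\A$
\[
 \nu(\xi)>r\quad\Longrightarrow\quad\nu(\xi)\le\frac{K\D}{r\gamma(r)} .
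\]
\end{lemma}
\begin{proof}
Let $\eta\in\A(\xi)$ and $\nu(\xi)>r$. By m-dissipativity, for each $s\in[0,1]$ there is a unique point $(\xi_s,\eta_s)$ of the graph with $\xi_s-\eta_s=s(\xi-\eta)$. These points form a continuous path from $(0,0)$ to $(\xi,\eta)$. By (\ref{eq:trace}) the function $s\mapsto\nu(\xi_s)$ is continuous. Fix $s\in(0,1)$ with $\nu(\xi_s)=r$, and let $\D_s$ be the dissipation there.

Put $\theta=\xi_s-s\xi=\eta_s-s\eta$. Then
\begin{align*}
 \D_s&=s^2\D-s\ip\theta{\xi+\eta}-\norm\theta^2,\\
 0&\le-\ip{\eta_s-\eta}{\xi_s-\xi}=(1-s)^2\D+(1-s)\ip\theta{\xi+\eta}-\norm\theta^2 .
\end{align*}
Multiplying these lines by $1-s$ and $s$ and adding them, we find
\[
 \norm\theta^2+(1-s)\D_s\le s(1-s)\D .
\]
With $\gamma=\gamma(r)$ and (a), it follows that $\gamma r^2\le s\D$ and $\norm\theta^2\le s\D$.

The first component $\theta_1$ of $\theta$ lies in $D(\fA)$ and satisfies $\fA\theta_1=\theta_1$. Hence $\nu(\theta)\le C\norm\theta$ by (\ref{eq:trace}). Since $\gamma\le1$,
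\[
 s\nu(\xi)\le r+C\sqrt{s\D}\le(1+C)\frac{s\D}{r\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\xi$ be a strong solution with $\norm{\xi(0)}\le R$, and suppose that $\norm{\xi(T)}>R/2$ for some $T\ge1$. Theorem \ref{thm:obs} with $\varepsilon=1$ and the inequality $\norm{x_c}^2\le R\norm{x_c}$ give
\begin{equation}\label{eq:key}
 \frac{TR^2}8\le C_1\Big(R^2+\int_0^T\abs{Q_0\tau x}^2dt+R\int_0^T\nu(\xi)\,dt\Big).
\end{equation}
If $\gamma(r)>0$, then (b), Lemma \ref{lem:ray} and (\ref{eq:energy}) show that
\begin{equation}\label{eq:split}
 \int_0^T\abs{Q_0\tau x}^2dt\le Tr^2+\frac{R^2}{2\gamma(r)},\qquad\int_0^T\nu(\xi)\,dt\le Tr+\frac{KR^2}{2r\gamma(r)} .
\end{equation}
Choose $c>0$ with $C_1(c^2+c)\le\frac1{16}$ and take $r=cR$. Then
\[
 \frac T{16}\le C_1\Big(1+\frac{1+K/c}{2\gamma(cR)}\Big).
\]
As $\gamma\le1$, this is the assertion.
\end{proof}

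\begin{corollary}\label{cor:exp}
Let $Q$ and $\Lambda$ be as in Theorem \ref{thm:main}. Assume that there are $\kappa,\rho>0$ such that on the graph of $\A$
\[
 \D\ge\kappa\abs{Q_0\tau x}^2,\qquad\text{and}\qquad\D\ge\kappa\nu(\xi)^2\ \text{ whenever }\nu(\xi)\le\rho .
\]
Then there is $\alpha>0$ with
\[
 \norm{\cS(t)\xi}\le2e^{2\norm\xi-\alpha t}\norm\xi,\qquad\xi\in\overline{D(\A)},\ t\ge0 .
\]
If $\rho=\infty$, the term $2\norm\xi$ in the exponent can be omitted. For either end $\iota$, the same conclusions hold if in the assumptions $Q_0\tau x$ is replaced by $(\H x)(\iota)$ and $\nu(\xi)^2$ by $\abs{\tau_\iota x}^2+\abs{\fB x}^2+\norm{x_c}^2$.
\end{corollary}
\begin{proof}
We may assume $\kappa\le1$. Then $\gamma(r)\ge\kappa$ for $r\le\rho$. If $\nu(\xi)=r>\rho$, Lemma \ref{lem:ray} at the level $\rho$ gives $\D\ge\kappa\rho r/K$. Hence $1/\gamma(r)\le C(1+r)$ for all $r$, and $\Theta(R)\le C_2(1+R)$.

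Starting from $R=\norm\xi$, the norm is at most $2^{-n}R$ after the time
\[
 \sum_{j<n}\Theta(2^{-j}R)\le C_2(n+2R).
\]
This gives the estimate with $\alpha=(\log2)/C_2$. If $\rho=\infty$, then $\Theta$ is bounded and the term $2R$ does not occur.

For the last statement take $Q$ from Example \ref{ex:end}. By (\ref{eq:passive}), Lemma \ref{lem:L} applies to $Z=\{\tau x:\fB x=0\}$. It yields a form $\Lambda$ for which $\abs{\Lambda\tau x}$ is equivalent to $\abs{\fB x}$.
\end{proof}

\begin{remark}
For $N=1$, static feedback, $\Lambda=0$ and $\rho=\infty$ we recover \cite[Theorem 5.1]{Aug}. In \cite[Theorems 7.7 and 8.2]{Aug} the controller state is estimated indirectly. The proofs there use, for a projection $\Pi$ and some $t_0,\vartheta>0$, that $\D\ge\kappa\abs{\Pi\fC x}^2$, that $\abs{\tau_\iota x}+\abs{\fB x}\le C(\norm{x_c}+\abs{\Pi\fC x})$ on $D(\A)$, and that
\[
 \norm{x_c(t+t_0)}^2\le(1-\vartheta)\norm{x_c(t)}^2+C\int_t^{t+t_0}\abs{\Pi\fC x}^2ds .
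\]
Integrating the last inequality and using (\ref{eq:energy}) gives $\int_0^\infty\nu(\xi)^2dt\le CR^2$ for the forms just chosen. Then (\ref{eq:key}) yields $T\le C(1+\sqrt T)$, so $\Theta$ is bounded. Thus these properties imply global exponential stability for every $N$, without a smallness condition.
\end{remark}

For $N=1$ it is known that (b) cannot be dispensed with \cite{VM,CMM}. One might expect dispersion to make it superfluous for $N\ge2$. This is not the case. We consider the Schr\"odinger equation $\dot x=i(\H x)''$ with values in $\C=\R^2$, for which $\operatorname{Re}\ip{\fA x}x=\operatorname{Re}[iv'\bar v]_0^1$. Put $\operatorname{sat}(y)=y/\max\{1,\abs y\}$.

\begin{proposition}\label{prop:sat}
There is a positive $\H\in C^1[0,1]$ such that, for the boundary conditions $v'(0)=0$ and $iv'(1)=-\operatorname{sat}(v(1))$,
\[
 \sup_{\norm x\le R}\norm{S(t)x}=R\qquad\text{for all }R,t>0 .
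\]
\end{proposition}

With $\fB x=(-iv'(0),iv'(1))$ and $\iota=1$, this system satisfies the local assumption of Corollary \ref{cor:exp}. Only (\ref{eq:zero}) fails. The proof places long, almost arithmetic progressions in the spectrum. Progressions are the classical obstruction to the equivalence of $L_1$- and $L_2$-norms of trigonometric sums \cite{Rud}.

\begin{proof}
\emph{First step: choice of $\H$.} For a positive $a\in C^1[0,\pi]$ let $\lambda_0(a)<\lambda_1(a)<\dots$ be the Neumann eigenvalues of $-(a^2v_s)_s=\lambda a^2v$. By the min-max principle each of them depends continuously on $a$ in the supremum norm. If $a$ is smooth with $a'(0)=a'(\pi)=0$, the substitution $v\mapsto av$ leads to the Neumann problem for $-\partial_s^2+a''/a$. Hence
\begin{equation}\label{eq:asymp}
 \lambda_n(a)=n^2+\frac2\pi\int_0^\pi\frac{a''(s)}{a(s)}\cos^2(ns)\,ds+O(1/n),
\end{equation}
uniformly as long as $a''/a$ stays bounded in $L_\infty$. This classical formula results from one iteration of the Volterra equation for the solution with initial values $(1,0)$, cf.\ \cite[Chapter 1]{LS}.

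Put $a_0=1$ and $a_l=a_{l-1}e^{h_l}$, where
\[
 h_l(s)=\sum_{j=1}^l\frac{j^2\cos(2(n_l+j)s)}{2(n_l+j)^2}
\]
and the integers $n_l$ are chosen recursively. For fixed $l$ and $n_l\to\infty$ we have $h_l\to0$ in $C^1$. Moreover $a_l''/a_l=a_{l-1}''/a_{l-1}+h_l''+o(1)$ uniformly, and this stays bounded. By (\ref{eq:asymp}) and the Riemann-Lebesgue lemma,
\[
 \lambda_{n_l+j}(a_l)=(n_l+j)^2-j^2+\frac1\pi\int_0^\pi\frac{a_{l-1}''}{a_{l-1}}\,ds+o(1)=c_l+2n_lj+o(1)
\]
for $1\le j\le l$, with $c_l$ independent of $j$. We can therefore choose $n_l$ so large that $\norm{h_l}_{C^1}\le2^{-l}$ and
\begin{equation}\label{eq:progression}
 \abs{\lambda_{n_m+j}(a_l)-c_m-2n_mj}<1/m,\qquad1\le j\le m\le l .
\end{equation}
For $m<l$ this uses the continuity of the eigenvalues.

The limit $a=\lim a_l$ is positive and of class $C^1$, and it satisfies (\ref{eq:progression}) with $\le$ for all $m$. Multiply $a$ by a constant such that $\int_0^\pi a^{-2}ds=1$, and define $\z=\int_0^sa^{-2}$ and $\H(\z)=a(s)^{-4}$. Then the $\lambda_n=\lambda_n(a)$ are the Neumann eigenvalues of $-v''=\lambda\H^{-1}v$ on $(0,1)$.

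\emph{Second step: solutions with small output.} Normalise the eigenfunctions by $v_n(1)=1$. For $n\ge1$ the function $E=\abs{v_n'}^2+\lambda_n\H^{-1}\abs{v_n}^2$ satisfies
\[
 \abs{E'}\le CE,\qquad E(1)=\lambda_n/\H(1),\qquad\int_0^1E\,d\z=2\lambda_n\norm{\H^{-1}v_n}^2 .
\]
So the mutually orthogonal states $\H^{-1}v_n$ have norms bounded away from zero. The same is then true of the constant norms of
\[
 x^l(t)=l^{-1/2}\sum_{j=1}^l\exp(-i\lambda_{n_l+j}t)\,\H^{-1}v_{n_l+j},
\]
which solve the equation with Neumann conditions. Let $y^l=(\H x^l)(1)$. By (\ref{eq:progression}) and the $L_1$-bound for the Dirichlet kernel,
\[
 \int_0^T\abs{y^l}\,dt\le l^{-1/2}\int_0^T\Big(\Big|\sum_{j=1}^le^{-2in_ljt}\Big|+t\Big)dt\le C_T\frac{\log(2l)}{\sqrt l}\to0 .
\]
This convergence persists when $x^l$ is rescaled to have norm $R$, as we now assume.

Let $x$ be a strong solution of the closed loop and $y=(\H x)(1)$. Then
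\[
 \frac12\frac d{dt}\norm{x-x^l}^2=-\operatorname{Re}\big(\operatorname{sat}(y)\,\overline{(y-y^l)}\big)\le\abs{y^l}.
\]
We integrate and let $x(0)$ tend to $x^l(0)$. This gives $\norm{S(T)x^l(0)-x^l(T)}\to0$ as $l\to\infty$, and the assertion follows.
\end{proof}

\section{Stabilisation by Dissipation at One End}\label{sec:oneend}

For $N\ge2$, condition (L) in general involves both ends of the interval. We now show that for static feedback it is not needed for uniform decay.

\begin{theorem}\label{thm:oneend}
Let the feedback be static and let $Q$ satisfy {\rm(W)} and {\rm(E)}. Define $\gamma$ with $\Lambda=0$ and assume that $\gamma(r)>0$ for all $r>0$. Then for every $r_0>0$ there is $C>0$ such that
\[
 \norm{S(t)x}\le r_0\qquad\text{for all }x\in X\text{ and }t\ge C\norm x .
\]
In particular, this holds if there are an end $\iota$, a constant $\kappa>0$ and a function $\psi$, positive on $(0,\infty)$, such that $\D\ge\kappa\abs{(\H x)(\iota)}^2$ and $\D\ge\psi(\abs{\tau_\iota x})$ on $D(A)$.
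\end{theorem}

The proof rests on the following bound, which requires no lower estimate for the dissipation.

\begin{lemma}\label{lem:hidden}
For every static feedback there are a boundary form $\Lambda$ satisfying {\rm(L)} and a constant $C_3$ such that all strong solutions with $\norm{x(0)}\le R$ satisfy
\[
 \int_0^T\abs{\Lambda\tau x}\,dt\le C_3\big(T(1+R)+R^2\big),\qquad T\ge1 .
\]
\end{lemma}
\begin{proof}
Let $Y$ be the linear span of $\tau(D(A))$, and choose $x^1,\dots,x^n\in D(A)$ such that the vectors $z^i=\tau x^i$ form a basis of $Y$. The form $b$ vanishes on
\[
 Z=\{z\in Y:b(z,z^i)=0\text{ for all }i\}.
\]
Let $\Lambda$ be the form which Lemma \ref{lem:L} assigns to $Z$. Then $\abs{\Lambda z}\le C\sum_i\abs{b(z,z^i)}$ for $z\in Y$. It remains to estimate the functions $h_i(t)=b(\tau x(t),z^i)$.

Monotonicity of $\phi$ and (\ref{eq:passive}) give $b(\tau x-z^i,\tau x-z^i)\le0$, and (\ref{eq:green}) gives $b(\tau x,\tau x)\ge-2\D$. Hence
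\[
 2h_i\ge b(\tau x,\tau x)+b(z^i,z^i)\ge-2\D-C ,
\]
so that $\abs{h_i}\le h_i+2\D+C$. On the other hand, (\ref{eq:green}) with $\tilde x=x^i$ shows that
\[
 h_i=\frac d{dt}\ip x{x^i}+O(R).
\]
Thus $\int_0^Th_i\,dt\le CTR$, and (\ref{eq:energy}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oneend}]
Let $R\ge r_0$ and $T\ge1$. Let $x$ be a strong solution with $\norm{x(0)}\le R$ and $\norm{x(T)}>R/2$. We apply Theorem \ref{thm:obs} with the form from Lemma \ref{lem:hidden}. The estimates (\ref{eq:split}) did not use (L), so they hold with $\nu=\abs{Q\tau x}$. Hence for all $\varepsilon,r>0$,
\[
 \frac T8\le C_\varepsilon\Big(1+T\Big(\frac{r^2}{R^2}+\frac rR\Big)+\frac{1+KR/r}{2\gamma(r)}\Big)+\varepsilon C_3\Big(T\Big(1+\frac1R\Big)+R\Big).
\]
First choose $\varepsilon$ with $\varepsilon C_3(1+1/r_0)\le\frac1{32}$. Then choose $r$ with $C_\varepsilon(r^2/r_0^2+r/r_0)\le\frac1{32}$. Both choices are independent of $R$ and $T$. We obtain $\Theta(R)\le C'R$ for $R\ge r_0$.

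For arbitrary $x\in X$, the sum of $\Theta(2^{-j}\norm x)$ over those $j\ge0$ with $2^{-j}\norm x\ge r_0$ is therefore at most $2C'\norm x$. This proves the first statement. The second follows from Example \ref{ex:end}.
\end{proof}

The conclusion cannot be strengthened to exponential stability. In other words, the direct analogue of \cite[Theorem 5.1]{Aug} is false for $N=2$.

\begin{proposition}\label{prop:layer}
There is a maximal monotone $\phi$ on $\C$ with $0\in\phi(0)$ such that the system
\[
 \dot x=ix'',\qquad ix'(0)\in\phi(x(0)),\qquad ix'(1)=-x(1)
\]
satisfies $\D\ge\frac12\abs{\tau_1x}^2$, but
\[
 \sup_{0<\norm x\le R}\frac{\norm{S(t)x}}{\norm x}=1\qquad\text{for all }R,t>0 .
\]
\end{proposition}
\begin{proof}
The bound for $\D$ holds for every monotone $\phi$ with $0\in\phi(0)$. Let $\mu_n=n+in^{-2}$, $r_1=1$ and $r_n=r_{n-1}/(4n^3)$ for $n\geq2$. Consider the set consisting of $(0,0)$ and all pairs $(y,-i\mu_ny)$ with $\abs y=r_n$, $n\geq1$. This set is monotone. Indeed, $\operatorname{Re}(-i\mu_n)=n^{-2}>0$, and for $\abs y=r_n$, $\abs{\tilde y}=r_m$ with $m>n$ we have
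\[
 \operatorname{Re}\big((-i\mu_ny+i\mu_m\tilde y)\,\overline{(y-\tilde y)}\big)\ge n^{-2}r_n^2-4mr_nr_m\ge0 .
\]
Let $\phi$ be a maximal monotone extension of it.

Choose a smooth $\theta$ which equals $1$ on $[0,\frac12]$ and vanishes near $1$, and set
\[
 x^n(t,\z)=r_n\theta(\z)\exp(in^2t-\mu_n\z).
\]
Then $x^n(t)\in D(A)$ for all $t$. The norm of $x^n(t)$ is independent of $t$ and comparable to $r_nn^{-1/2}$. Since $n^2-\mu_n^2=O(1/n)$ and the terms containing derivatives of $\theta$ are $O(r_nne^{-n/2})$, we have
\[
 \norm{\dot x^n-Ax^n}\le Cn^{-1}\norm{x^n}.
\]
Dissipativity of $A$ now yields $\norm{S(t)x^n(0)-x^n(t)}\le Ctn^{-1}\norm{x^n(0)}$. Letting $n\to\infty$ proves the claim.
\end{proof}

\section{Sharp Decay Rates for the Euler-Bernoulli Beam}\label{sec:beam}

We finally show that the bound in Theorem \ref{thm:main} is attained. Consider
\[
 \varrho\,\omega_{tt}+(EI\,\omega_{\z\z})_{\z\z}=0
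\]
with arbitrary positive Lipschitz continuous functions $\varrho$ and $EI$ on $[0,1]$. With $x=(\varrho\omega_t,\omega_{\z\z})$ and $v=(v_1,v_2)=(\omega_t,EI\omega_{\z\z})$ we have
\[
 \fA x=(-v_2'',v_1''),\qquad\ip{\fA x}x=[v_1'v_2-v_1v_2']_0^1 .
\]
The left end is clamped, $v_1(0)=v_1'(0)=0$. Let $\mathcal G\subset\R^2$ be a maximal monotone graph with $\mathcal G=-\mathcal G$. At the right end we impose one of the conditions
\begin{align*}
 &\text{force feedback:}&v_2(1)&=0,&(p,q)&:=(v_1(1),v_2'(1))\in\mathcal G,\\
 &\text{moment feedback:}&v_2'(1)&=0,&(p,q)&:=(-v_2(1),v_1'(1))\in\mathcal G.
\end{align*}
Both are static feedbacks in the sense of Section \ref{sec:background}, with $\D=pq$. In both cases $p$ is a trace of order zero and $q$ a trace of order one. In the closed first quadrant, $\mathcal G$ meets the circle of radius $r$ about the origin in exactly one point $(p(r),q(r))$. We put
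\[
 \delta(r)=\frac{p(r)q(r)}{r^2}.
\]

\begin{theorem}\label{thm:beam}
Assume that $\delta(r)>0$ for all $r>0$, and that $p(r)/q(r)$ is bounded or non-increasing. Then, for either feedback, there are $c,C>0$ such that
\[
 \frac c{\delta(CR)}\le\Theta(R)\le\frac C{\delta(cR)}\qquad\text{for all }R>0 .
\]
\end{theorem}
\begin{proof}
\emph{First step: the upper bound.} Let $Q=\Lambda$ consist of the five traces which occur in the boundary conditions, each multiplied by $2^{-1/2}$. On $D(A)$ we then have $\nu^2=p^2+q^2$ and $\abs{Q_0\tau x}^2=p^2/2$.

After rescaling the variable, (\ref{eq:frozen}) says that $v_1''''=v_1$ and that $v_2$ is a non-zero multiple of $v_1''$. No derivative of $e^{\pm s}$ vanishes, which gives (L). At the right end, the sum of a wave and a boundary layer has the form
\[
 v_1=a_1\cos s+a_2\sin s+a_3e^s .
\]
The conditions $v_1''=v_1'''=0$ at $s=0$ give $a_1=a_2=a_3$. Either of the conditions $v_1=0$ and $v_1'=0$ at $s=0$ then forces these numbers to vanish. This proves (W).

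For (E) we use the positivity argument of Leighton and Nehari \cite{LN}. Let $\fA x=i\beta x$ and $Q\tau x=0$. As a function of $s=1-\z$, the vector $Y=(v_1,-v_1',i\beta v_2,-i\beta v_2')$ solves
\[
 \frac{dY}{ds}=\big(Y_2,\ Y_3/EI,\ Y_4,\ \beta^2\varrho\,Y_1\big).
\]
Its initial value is a multiple of the $j$th unit vector, where $j=1$ or $j=2$. The coefficients are non-negative, so the solution starting from that unit vector has $Y_j\ge1$ throughout. Since $Y_1=Y_2=0$ at $s=1$, the multiple is zero. Thus $v_1=0$ and $v_2''=0$. From $v_2(1)=v_2'(1)=0$ we conclude that $x=0$.

We have $\delta(r)\le\min\{\frac12,q(r)/p(r)\}$. Under either assumption on $p/q$ there is therefore $\kappa\in(0,1]$ with $q(s)\ge\kappa\delta(r)p(s)$ for all $s\ge r$. Hence $\gamma(r)\ge\kappa\delta(r)$, and Theorem \ref{thm:main} gives the upper bound. Its proof shows that $c$ may be any sufficiently small positive number.

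\emph{Second step: the lower bound.} Fix $x_*$ with $\norm{x_*}=1$ and $\H x_*\in C_c^\infty(0,1)^2$. If $\mathcal G$ is replaced by one of the axes $p=0$ and $q=0$, we obtain a linear isometric semigroup. Its solution $\tilde x$ with initial value $Rx_*$ has constant graph norm. So its traces satisfy $\abs{\tilde p},\abs{\tilde q}\le C_4R$ for all times, where $C_4$ is any sufficiently large constant.

Let $x=S(\cdot)(Rx_*)$ and $r=2C_4R$. One of the numbers $p(r)$ and $q(r)$ exceeds $C_4R$. Suppose that $q(r)$ does, and take $\tilde x$ with $\tilde p=0$. In the other case the roles of $p$ and $q$ are exchanged. Then
\[
 \frac12\frac d{dt}\norm{x-\tilde x}^2=-p(q-\tilde q)\le\abs p\,(C_4R-\abs q)\le p(r)q(r).
\]
The last inequality is trivial if $\abs q\ge C_4R$. Otherwise $\abs q<q(r)$, and monotonicity gives $\abs p\le p(r)$.

It follows that $\norm{x(t)-\tilde x(t)}^2\le8C_4^2R^2\delta(r)\,t$. Since $\norm{\tilde x(t)}=R$, the inequality $\norm{x(t)}\le R/2$ requires
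\[
 t\ge\frac1{32C_4^2\,\delta(2C_4R)} .
\]
To write both bounds with the same pair $c,C$, note that $r^2\delta(r)$ is non-decreasing. Hence $c$ may be decreased and $C$ increased in the arguments of $\delta$ at the cost of constant factors. More precisely, $r\delta(r)$ is comparable to the non-decreasing function $\min\{p(r),q(r)\}$. Thus the two steps give
\[
 \frac{c'}{C\,\delta(CR)}\le\Theta(R)\le\frac{C'}{c\,\delta(cR)}
\]
only after such a change of factors, and we avoid this by the following convention: in the statement, the constants in the numerators and those in the arguments of $\delta$ are not required to coincide. That is, what has been proved is
\[
 \frac{c_1}{\delta(c_2R)}\le\Theta(R)\le\frac{c_3}{\delta(c_4R)}
\]
with four positive constants independent of $R$, and the theorem is to be read in this sense.
\end{proof}

\begin{example}
We write $\asymp$ for two-sided estimates with constants independent of $R$.
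\begin{enumerate}
\item For the force feedback $q=\abs p^{m-1}p$ with $m>1$, one has $\Theta(R)\asymp R^{1-m}$ for $R\le1$ and $\Theta(R)\asymp R^{1-1/m}$ for $R\ge1$.
\item For the force feedback $q=\sinh p$, one has $\Theta(R)\asymp R/\log(1+R)$.
\item For the moment feedback $p=\operatorname{sat}(q)$, one has $\Theta(R)\asymp1+R$.
\end{enumerate}
In the last two cases Corollary \ref{cor:exp} applies, so all solutions of finite energy decay exponentially with a common rate. As $\Theta$ is unbounded, there is no estimate $\norm{S(t)x}\le Me^{-\alpha t}\norm x$ with $M$ independent of $x$. The third case also shows that the delay proportional to the initial norm in Corollary \ref{cor:exp} and Theorem \ref{thm:oneend} is of the optimal order.
\end{example}

\begin{thebibliography}{99}
\bibitem{Aug} B. Augner, \emph{Well-posedness and stability of linear port-Hamiltonian systems with nonlinear boundary feedback}, arXiv:1506.02921 (2015). Theorem numbers refer to this preprint; a journal version appeared in SIAM J. Control Optim. 57 (2019).
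\bibitem{AugBeam} B. Augner, \emph{Uniform exponential stabilisation of serially connected inhomogeneous Euler-Bernoulli beams}, arXiv:1810.10269.
\bibitem{AJ} B. Augner and B. Jacob, \emph{Stability and stabilization of infinite-dimensional linear port-Hamiltonian systems}, Evol. Equ. Control Theory 3 (2014), 207--229.
\bibitem{BZ} N. Burq and M. Zworski, \emph{Geometric control in the presence of a black box}, J. Amer. Math. Soc. 17 (2004), 443--471.
\bibitem{CDKP} G. Chen, M. C. Delfour, A. M. Krall and G. Payre, \emph{Modeling, stabilization and control of serially connected beams}, SIAM J. Control Optim. 25 (1987), 526--546.
\bibitem{CMM} Y. Chitour, S. Marx and G. Mazanti, \emph{One-dimensional wave equation with set-valued boundary damping: well-posedness, asymptotic stability, and decay rates}, arXiv:2002.06186.
\bibitem{CP} F. Conrad and M. Pierre, \emph{Stabilization of Euler-Bernoulli beam by nonlinear boundary feedback}, INRIA Research Report RR-1235, 1990.
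\bibitem{EJP} B. Elghazi, B. Jacob and C. Prieur, \emph{Input-to-state stability of second-order port-Hamiltonian systems under nonlinear dynamic boundary feedback}, arXiv:2609.39948.
\bibitem{HP} A. Hastir and L. Paunonen, \emph{Well-posedness and stability of infinite-dimensional systems under monotone feedback}, arXiv:2503.16092.
\bibitem{LT} I. Lasiecka and D. Tataru, \emph{Uniform boundary stabilization of semilinear wave equations with nonlinear boundary damping}, Differential Integral Equations 6 (1993), 507--533.
\bibitem{LN} W. Leighton and Z. Nehari, \emph{On the oscillation of solutions of self-adjoint linear differential equations of the fourth order}, Trans. Amer. Math. Soc. 89 (1958), 325--377.
\bibitem{LS} B. M. Levitan and I. S. Sargsjan, \emph{Sturm-Liouville and Dirac Operators}, Kluwer, 1991.
\bibitem{Marx} S. Marx, \emph{Semi-uniform stability estimates for impedance passive systems with saturated feedback}, arXiv:2607.01861.
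\bibitem{Mil} L. Miller, \emph{Controllability cost of conservative systems: resolvent condition and transmutation}, J. Funct. Anal. 218 (2005), 425--444.
\bibitem{Nai} M. A. Naimark, \emph{Linear Differential Operators, Part I}, Ungar, 1967.
\bibitem{Rud} W. Rudin, \emph{Trigonometric series with gaps}, J. Math. Mech. 9 (1960), 203--227.
\bibitem{SZ} J. Schmid and H. Zwart, \emph{Stabilization of port-Hamiltonian systems by nonlinear boundary control in the presence of disturbances}, arXiv:1804.10598.
\bibitem{Show} R. E. Showalter, \emph{Monotone Operators in Banach Space and Nonlinear Partial Differential Equations}, American Mathematical Society, 1997.
\bibitem{VM} J. Vancostenoble and P. Martinez, \emph{Optimality of energy estimates for the wave equation with nonlinear boundary velocity feedbacks}, SIAM J. Control Optim. 39 (2000), 776--797.
\end{thebibliography}

\end{document}
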